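# Forgetting the Initialization Requires Repeated Examples in Over-parameterized Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when stochastic gradient descent (SGD) can erase its initialization. The task is to recover a rank-$r$ positive semidefinite matrix from Gaussian measurements, using the model $UU^\top$ with $U\in\mathbb R^{d\times d}$ initialized at scale $\alpha$.

If each of $m\ll d^2$ examples is used once, the test error stays above $(1-o(1))\alpha^4d$ under every step-size rule. Constant-step SGD attains this value with $\tilde O(dr)$ examples when the target is well conditioned. Up to a logarithmic loss in $m$, the lower bound extends to all polynomially bounded linear combinations of one-pass gradients, including momentum and mini-batch methods.

A small amount of repetition removes the obstruction. If the first $\operatorname{polylog}(d)$ examples are used twice, then SGD with step sizes fixed in advance recovers the target from the identity initialization in $\tilde O(dr)$ steps. At least $\Omega(\log d/\log\log d)$ repetitions are necessary.

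## 1 Introduction

An over-parameterized model can fit its training set in many ways, so its test error depends on the training algorithm. Li, Ma and Zhang [1], following a conjecture of Gunasekar et al. [2], made this precise for matrix sensing. They proved that gradient descent on a full $d\times d$ factor recovers a low-rank matrix from a number of measurements nearly linear in $d$, provided that the initialization is small. In their experiments, both gradient descent and SGD overfit when started at the identity.

This leaves a basic question. Can the algorithm create the regularization, or does it only preserve what the initialization supplies? Known negative results concern small steps, which keep the iterates near the linearized dynamics [6, 7, 8]. They do not exclude large or adaptive steps, momentum, or injected noise.

We show that the answer depends on whether the algorithm returns to an example it has already seen. On fresh data, none of these devices erases the initialization until the sample size approaches the number of parameters. With a polylogarithmic number of repeated examples, plain SGD erases it at almost no cost. Thus, for the same number of steps, repeated data can succeed where fresh data provably fails.

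### 1.1 Setup and Main Results

Let $X^\star\in\mathbb R^{d\times d}$ be positive semidefinite of rank $r$, with $\|X^\star\|=1$ and smallest nonzero eigenvalue $1/\kappa$. An example consists of
$$A_i=\tfrac12(Q_i+Q_i^\top),\qquad y_i=\langle A_i,X^\star\rangle,$$
where the $Q_i$ have independent standard normal entries. The loss on example $i$ and the test error are
$$f_i(U)=\tfrac14\big(\langle A_i,UU^\top\rangle-y_i\big)^2,\qquad \mathcal E(U)=\|UU^\top-X^\star\|_F^2 .$$
As in [1], we start from $U_0=\alpha B$ for a fixed orthogonal matrix $B$. An SGD step on example $i$ is
$$U\leftarrow U-\eta\nabla f_i(U)=(I-sA_i)U,\qquad s=\eta\big(\langle A_i,UU^\top\rangle-y_i\big).\tag{1.1}$$

A *run of SGD* is a sequence of such steps. Each step either draws a new example or *repeats* one already drawn. For the lower bound, $s$ may be any real number. It may depend on $X^\star$, on independent randomness, and on all examples drawn so far, including the current one. This covers every step-size schedule, line search, clipping, label noise and any change of loss function.

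**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following holds for $d\ge C$, $r\le cd$, $m\le cd^2$ and $\alpha>0$. Consider a run of SGD that draws at most $m$ examples.*

*(a) If the run never repeats an example, then with probability at least $1-e^{-cd}$ every iterate satisfies*
$$\mathcal E(U)\ge\alpha^4d\Big(1-\frac{Cm}{d^2}-\frac{Cr}{d}\Big).$$

*(b) If at most $q$ steps are repeats, where $1\le q\le\log d$, then with the same probability every iterate satisfies $\mathcal E(U)\ge\alpha^4d\,(2q)^{-Cq}$.*

The theorem assumes no bound on the steps or the iterates. For the upper bounds, we take $d$ sufficiently large and assume
$$d^{-10}\le\alpha\le d^{10},\qquad r\kappa^4\le d/\log^{30}d.\tag{1.2}$$

**Theorem 1.2.** *Assume (1.2). There are $n\le\operatorname{polylog}(d)$, $T=\tilde O(dr\kappa^4)$, and positive step sizes depending only on $d,\alpha,r,\kappa$ and $\|X^\star\|_F$, with the following property. Take two consecutive SGD steps on each of the first $n$ examples, and one step on each of the next $T$. With probability at least $1-e^{-c\log^2d}$, the last iterate satisfies*
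$$\mathcal E(U)\le\tilde O\big(\|X^\star\|_F^2/d^2\big).$$

Here $\|X^\star\|_F$ is the standard deviation of a label. For example, take $U_0=I$ and keep $r$ and $\kappa$ fixed. One-pass SGD with $o(d^2)$ examples has test error at least $(1-o(1))d$, which is its initial value. The run in Theorem 1.2 reaches error $\tilde O(d^{-2})$ in $\tilde O(d)$ steps. By Theorem 1.1(b), even constant error requires $\Omega(\log d/\log\log d)$ repeats.

The one-pass lower bound is sharp, including its leading constant.

**Theorem 1.3.** *Assume (1.2). One-pass SGD with a constant step size, stopped at a deterministic time of at most $\tilde O(dr\kappa^4)$, satisfies*
$$\mathcal E(U)\le\big(1+O(1/\log d)\big)\alpha^4d$$
*with probability at least $1-e^{-c\log^2d}$.*

Hence the best test error of one-pass SGD is $(1+o(1))\alpha^4d$ throughout the range $\tilde O(dr\kappa^4)\le m\ll d^2$. Theorem 1.3 also settles, for fresh Gaussian data, the small-batch case left open in [1].

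**Insights of the analysis:** To forget its initialization, SGD must shrink almost all singular values of $U$. A new measurement is independent of $U$. On any fixed block of $d/100$ columns, the second-order effect of multiplying by $I-sA$ is therefore an expansion, and only a small fluctuation can work against it. We find a potential that expresses this for all $s$ at once.

On a second visit, the residual records the first step. An ordinary gradient step then undoes that step to first order, and the two together give
$$(I+sA)(I-sA)=I-s^2A^2 .$$
Since $\mathbb E A^2$ is a multiple of the identity, a sequence of such pairs acts as weight decay.

### 1.2 Extensions to General One-pass Methods

The obstruction is not specific to the recursion (1.1). For any loss that depends on $W$ through the prediction $\langle A_t,WW^\top\rangle$, the gradient at $W$ is a multiple of $A_tW$. This suggests the following class.

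**Definition 1.4.** A *one-pass span method of size $M\ge1$* chooses each query point $W_t\in\mathbb R^{d\times d}$ before seeing example $t$. It outputs
$$U=U_0+\sum_{t=1}^m c_tA_tW_t,\qquad |c_t|\,\|W_t\|_F\le M .$$
The query points may depend on the earlier examples and on $X^\star$. The coefficients may be chosen at the end, with knowledge of all examples and of $X^\star$.

The class includes mini-batches of any size, heavy-ball and Nesterov momentum, iterate averaging, and regression in the linearized model. A method may store its gradients and recombine them freely. It may not differentiate an example at a point that depends on that example.

**Theorem 1.5.** *Let $d\ge C$ and $d^{-10}\le\alpha\le d^{10}$. With probability at least $1-e^{-cd}$, the output of a one-pass span method of size $M$ satisfies*
$$\mathcal E(U)\ge\alpha^4d\Big(1-\frac{Cm\log(dM)}{d^2}-\frac{Cr\log d}{d}\Big).$$

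For polynomial $M$ and $r\ll d/\log d$, reaching error $\alpha^4d/2$ therefore takes $\Omega(d^2/\log d)$ examples.

**Organization:** Section 2 collects standard facts and discusses earlier work. Section 3 proves Theorem 1.1. Section 4 derives Theorems 1.2 and 1.3 from two propositions, which are proved in Appendix A. Section 5 proves Theorem 1.5.

**Notations:** We write $\|\cdot\|$ for the spectral norm and $\ell=\log d$. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are in decreasing order. The symbols $c$, $C$, $O(\cdot)$ and $\lesssim$ involve absolute constants, and $\tilde O(\cdot)$ hides powers of $\ell$. A matrix written as $O(x)$ has spectral norm $O(x)$. An event holds *with overwhelming probability* if it fails with probability at most $e^{-c\ell^2}$. This property is preserved under polynomially many intersections.

## 2 Preliminaries and Related Work

Let $A$ be a measurement matrix. For symmetric $D$ and arbitrary $N$,
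$$\langle A,D\rangle\sim\mathcal N(0,\|D\|_F^2),\qquad \mathbb E[\langle A,D\rangle A]=D,\qquad \mathbb E[ANA]=\tfrac12\big(\operatorname{tr}(N)I+N^\top\big).\tag{2.1}$$
Put $a=(d+1)/2$ and $\bar A=A/\sqrt a$, so that $\mathbb E\bar A^2=I$.

**Lemma 2.1.** *Each of the following holds with probability at least $1-e^{-cd}$.*

1. *$\|\bar A\|\le3$.*
2. *For a fixed $O\in\mathbb R^{d\times k}$ with $k\le d/100$ orthonormal columns, $\|O^\top\bar AO\|\le\frac14$ and $O^\top\bar A(I-OO^\top)\bar AO\succeq\frac34I$.*
3. *For a fixed $\varepsilon\in[1/(1000\ell),1]$, every interval of length $c\varepsilon$ contains at most $\varepsilon d$ eigenvalues of $\bar A$.*
4. *For a fixed symmetric $Y$ with $\|Y\|\le2$, the numbers $\langle\bar A^j,Y\rangle/d$ for $j=1,2,3$ are within $d^{-1/2}$ of $0$, $\operatorname{tr}(Y)/d$ and $0$, respectively.*

*Proof.* By rotation invariance, items 1 and 2 are the standard bounds on extreme singular values of Gaussian matrices [22]. For $k=d/100$, the norm in item 2 concentrates at $0.2$, and the least singular value of the rectangular block concentrates at $\sqrt{0.99}-0.1$.

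For item 3, an interval of length $x$ contains $O(dx)$ eigenvalues in expectation [23]. Dominate the indicators of the intervals by $O(1/\varepsilon)$ trapezoid functions $\psi$ covering $[-3,3]$. Each $\operatorname{tr}\psi(\bar A)$ is $O(1/\varepsilon)$-Lipschitz in $Q$. It therefore deviates from its mean by $\varepsilon d/2$ with probability at most $2e^{-c\varepsilon^4d^2}$.

The functions in item 4 have the stated means and are $O(1/d)$-Lipschitz in $Q$ on the convex set $\|\bar A\|\le3$. Gaussian concentration applies to their Lipschitz extensions. ∎

We also use the following form of the matrix Azuma inequality [24, Theorem 7.1]. It follows by truncating and recentering the increments.

**Lemma 2.2.** *Let $\xi_1,\dots,\xi_N$ be scalar or $d\times d$ martingale differences, with $N\le d^{O(1)}$, and let $K_j$ be deterministic. Suppose that, conditionally on the past, $\mathbb E\|\xi_j\|^2\le d^{O(1)}K_j^2$, and $\|\xi_j\|\le K_j$ with overwhelming probability. Then, with overwhelming probability, all partial sums have norm $O\big(\ell(\sum_jK_j^2)^{1/2}\big)$.*

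In our applications the increments are bounded-degree polynomials in a Gaussian matrix, and the moment condition is immediate.

### 2.1 Related Work

**Initialization and algorithmic regularization:** The guarantee of [1] has been extended to small random initialization, incremental learning and preconditioned methods [3, 4, 5]. Large initialization with small steps leads to kernel behavior [6, 7]. In diagonal networks, label noise can remove a large initialization [9, 10], and large SGD steps reduce its effective scale [11]. The decrease in norm caused by a sign-changing residual also underlies the catapult mechanism [12].

The closest work is that of Stéphanovitch and Stromme [8], on asymmetric Gaussian matrix sensing. They show that gradient descent with a sufficiently small step fails from a sufficiently large initialization, while multi-pass label-noise SGD succeeds. Their recovery theorem gives no bound on the number of steps. In the symmetric model, Theorem 1.2 needs no injected noise and takes a nearly linear number of steps. Theorem 1.1 holds for all step sizes and shows that label noise cannot replace repetition.

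**Benefits of repeated data:** Multiple passes improve the rates of SGD on hard least-squares problems [13]. For a linear model, however, multi-pass iterates remain in the span of the one-pass gradient directions, so there is no analogue of Theorem 1.5.

For single-index and multi-index models, reusing examples overcomes the information-exponent barrier of online SGD [14, 15, 16, 17]. Two consecutive steps on the same data are also used in [16, 17]. In those models, repetition implements a nonlinear transformation of the labels, and changing the loss can have the same effect [18]. Our lower bounds allow any loss. Empirically, Charton and Kempe [19] found that repeating a small subset of the data can outperform training on fresh examples. Theorems 1.1 and 1.2 give a provable instance of this effect.

**Techniques:** Lemma 5.1 adapts the matrix superharmonicity of negative powers of a Gram determinant, studied by Matsuda and Strawderman [20], to symmetric noise. Lemma A.1 uses the classical linearization of a Riccati equation, as in the analysis of Oja's flow [21], together with a moving signal subspace in the spirit of [1].

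## 3 Proof Overview and the Lower Bound for SGD

A first attempt is to track $\|U\|_F^2$. With $X=UU^\top$,
$$\|(I-sA)U\|_F^2=\operatorname{tr}X-2s\langle A,X\rangle+s^2\langle A^2,X\rangle .$$
The best $s$ removes a fraction of order $\|X\|_F^2/(d(\operatorname{tr}X)^2)$. This is $1/d^2$ while the spectrum is flat. But large steps can concentrate the spectrum, after which the fraction can reach $1/d$.

We therefore use a potential that ignores large singular values. For $R\in\mathbb R^{d\times k}$ of rank $k$ and $\beta>0$, define
$$\Psi_\beta(R)=\log\det\big(I+\beta^2(R^\top R)^{-1}\big)=\sum_{j=1}^k\log\Big(1+\frac{\beta^2}{\sigma_j(R)^2}\Big).$$
Every singular value below $\beta$ contributes at least $\log2$. The next proposition shows that a new example can raise this potential by only about $1/d$.

**Proposition 3.1 (One new example).** *Fix $\beta>0$ and $R$ of rank $k\le d/100$. There is a standard normal variable $g$, linear in $A$, such that with probability at least $1-e^{-cd}$,*
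$$\Psi_\beta\big((I-sA)R\big)\le\Psi_\beta(R)+6g^2/d\qquad\text{for all }s\in\mathbb R .$$

*Proof.* Since $s$ is arbitrary, we may replace $A$ by $\bar A$. Set
$$G=R^\top R,\qquad O=RG^{-1/2},\qquad K=O^\top\bar AO,\qquad F=\beta^2(G+\beta^2I)^{-1}.$$
The new Gram matrix is $G^{1/2}NG^{1/2}$, where $N=O^\top(I-s\bar A)^2O$. By Lemma 2.1(2), $\|K\|\le\frac14$ and
$$N\succeq(1+z)I-2sK,\qquad z=\tfrac34s^2 .$$

For $|\lambda|\le\frac14$, the number $x=2s\lambda/(1+z)$ satisfies $|x|\le0.29$ and $x^2\le z/3$. Hence $(1-x)^{-1}\le1+x+\frac32x^2\le1+x+z/2$. With $u=2s/(1+z)^2$, this gives
$$\frac1{1+z-2s\lambda}\le1+u\lambda-\frac z{2(1+z)}\le1+u\lambda-\frac{u^2}{12}.$$
Thus $N\succ0$ and $N^{-1}-I\preceq uK-\frac{u^2}{12}I$. The increase of $\Psi_\beta$ equals
$$\log\det\big(I+F^{1/2}(N^{-1}-I)F^{1/2}\big)\le u\langle F,K\rangle-\frac{u^2}{12}\operatorname{tr}F\le\frac{3\langle F,K\rangle^2}{\operatorname{tr}F}.$$
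By (2.1), $g=\sqrt a\,\langle F,K\rangle/\|F\|_F$ is standard normal. Since $0\prec F\preceq I$, we have $\|F\|_F^2\le\operatorname{tr}F$. The increase is therefore at most $3g^2/a\le6g^2/d$. ∎

Apply the proposition at each new example, with $R$ and $\beta$ determined by the past. The resulting variables $g$ are independent and standard normal. A $\chi^2_m$ variable exceeds $2m+3d$ with probability at most $e^{-d}$. Hence, with probability at least $1-e^{-cd}$, the bounds on the increases add up to at most
$$\Gamma=12m/d+18.\tag{3.1}$$

### 3.1 Warm-up: No Repetitions

Partition the column indices into at most $200$ blocks $S$, each of size at most $d/100$, and write $U_S$ for the corresponding submatrix. Let $\mathcal T(U)=(\sum_{j>r}\sigma_j(U)^2)^{1/2}$ be the Frobenius distance from $U$ to the matrices of rank at most $r$. A rank-$r$ approximation of $U$ restricts to one of each block. Together with the Eckart–Young theorem and Cauchy–Schwarz, this gives
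$$\mathcal T(U)^2\ge\sum_S\mathcal T(U_S)^2,\qquad \mathcal E(U)\ge\sum_{j>r}\sigma_j(U)^4\ge\mathcal T(U)^4/d.\tag{3.2}$$

*Proof of Theorem 1.1(a).* Take $\beta=\alpha$. A block of size $k$ starts with potential $k\log2$, so every iterate has $\Psi_\alpha(U_S)\le k\log2+\Gamma$. By convexity,
$$\log(1+1/x)\ge\log2-(x-1)/2 .$$
Apply this to $x=\sigma_j(U_S)^2/\alpha^2$ for $j>r$, and drop the remaining nonnegative terms of the potential. We obtain $\mathcal T(U_S)^2\ge\alpha^2(k-3r-2\Gamma)$. Summing over the blocks and using (3.1) and (3.2) proves the claim. ∎

### 3.2 A Few Repetitions

*Proof of Theorem 1.1(b).* Put $\varepsilon=1/(1000q)$. We maintain a subspace $L$ and a number $\beta$ such that $\|Uv\|\ge\beta\|v\|$ on $L$. Initially $\dim L=\lfloor d/100\rfloor$ and $\beta=\alpha$. The repeats cut the run into at most $q+1$ stretches of new examples.

During a stretch, track $\Psi_{\varepsilon\beta}$ for the restriction of $U$ to $L$. It starts below $\varepsilon d$ and increases by at most the part $\Gamma'$ of (3.1) belonging to that stretch. At any time in the stretch, at most $\frac32(\varepsilon d+\Gamma')$ singular values are below $\varepsilon\beta$. When the stretch ends, remove their right singular vectors from $L$ and replace $\beta$ by $\varepsilon\beta$.

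For a repeat, use items 1 and 3 of Lemma 2.1, which hold for all examples simultaneously. If $|1-s\lambda|<c'\varepsilon$ and $|\lambda|\le3$, then $|s|\ge\frac16$ and $|\lambda-1/s|\le6c'\varepsilon$. For a small absolute constant $c'$, every matrix $I-s\bar A_i$ therefore has at most $\varepsilon d$ singular values below $c'\varepsilon$. We can preserve the invariant by removing at most $\varepsilon d$ dimensions from $L$ and replacing $\beta$ by $c'\varepsilon\beta$.

The total loss of dimension is at most $4q\varepsilon d+\frac32\Gamma\le d/200$. Every iterate thus has at least $d/200-1$ singular values of size at least $\alpha(c'\varepsilon)^{2q+1}$. Since $r\le cd$, (3.2) completes the proof. ∎

## 4 Proof Outline of the Upper Bounds

The run in Theorem 1.2 has two stages. The first shrinks the initialization while keeping it nearly isotropic. The second learns $X^\star$ without enlarging what remains. We assume (1.2) throughout.

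For the first stage, set
$$\nu=\|X^\star\|_F,\qquad\gamma=\ell^{-22},\qquad b_j=\alpha^2(1-\gamma)^{2j},\qquad b_*=\nu\gamma^{-2}d^{-3/2}.$$
Let $n$ be the first $j\ge0$ with $b_j\le b_*$, so that $n\lesssim\ell/\gamma$. For $0\le j<n$, draw a new example and take two steps on it, with step sizes
$$\eta_j=\sqrt{\frac{\gamma}{a\,(b_j^2d+\nu^2)}},\qquad\eta_j'=\frac1{2ad\,b_j}.\tag{4.1}$$
The first step overshoots. The second approximately cancels the residual created by the first.

**Proposition 4.1 (Forgetting).** *With overwhelming probability, the iterate after these $n$ pairs satisfies $\|UU^\top/b_n-I\|\le\ell^{-4}$.*

For the second stage, set
$$\eta=\frac1{dr\kappa^3\ell^{18}},\qquad T=\lceil\kappa\ell^3/\eta\rceil.\tag{4.2}$$

**Proposition 4.2 (Learning).** *Start from any fixed $U_0$ with $d^{-21}I\preceq U_0U_0^\top\preceq bI$, where $b\le\ell\sqrt{r/d}$. After $T$ steps of size $\eta$ on new examples, with overwhelming probability,*
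$$\mathcal E(U_T)\le(1+O(1/\ell))\,b^2d .$$

Both propositions are proved in Appendix A.

*Proof of Theorem 1.2.* Either $b_n=\alpha^2\le b_*$ or $b_n\in[b_*/2,b_*]$. By Proposition 4.1, the output of the first stage satisfies the hypothesis of Proposition 4.2 with $b=2b_*$. It is also independent of the later examples. The final error is $O(b_*^2d)=\tilde O(\nu^2/d^2)$. ∎

*Proof of Theorem 1.3.* If $\alpha^2\le\ell\sqrt{r/d}$, apply Proposition 4.2 with $b=\alpha^2$. Otherwise take no steps, since $\mathcal E(U_0)\le\alpha^4d+r\le(1+\ell^{-2})\alpha^4d$. ∎

## 5 General One-pass Methods

For a span method, the coefficient of an early gradient may depend on later examples, so we cannot argue step by step. Instead we fix the coefficients. We then show that shrinking the initialization by a constant factor has probability $e^{-\Omega(d^2)}$, regardless of the number of examples. This is small enough for a union bound over the coefficients.

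**Lemma 5.1.** *Let $p=(d-2k-1)/4>0$ and $\varphi(R)=\det(R^\top R)^{-p}$. If $R,V\in\mathbb R^{d\times k}$ and $R$ has rank $k$, then*
$$\mathbb E\,\varphi(R+AV)\le\varphi(R).$$

*Proof.* Put $O=R(R^\top R)^{-1/2}$, $W=V(R^\top R)^{-1/2}$ and $K=O^\top AW$. Replacing $R$ by $R+\epsilon AV$ changes $\log\det(R^\top R)$ by
$$2\epsilon\operatorname{tr}K+\epsilon^2\Big(\|(I-OO^\top)AW\|_F^2-\operatorname{tr}(K^2)\Big)+O(\epsilon^3).$$
By (2.1),
$$\operatorname{Var}(2\operatorname{tr}K)\le4\|W\|_F^2,\qquad \mathbb E\|(I-OO^\top)AW\|_F^2\ge\tfrac{d-k}2\|W\|_F^2,$$
$$\mathbb E\operatorname{tr}(K^2)=\tfrac12\big((\operatorname{tr}O^\top W)^2+\|W\|_F^2\big)\le\tfrac{k+1}2\|W\|_F^2 .$$

Let $A(t)$ be the Brownian motion on symmetric matrices with $A(1)=A$. The calculation above holds at every full-rank matrix. By Itô's formula, the drift of $\varphi(R+A(t)V)$ is at most
$$\varphi\,\|W\|_F^2\Big(-p\,\frac{d-2k-1}2+2p^2\Big)=0 .$$
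The process is thus a positive local supermartingale until the rank drops. A drop in rank would send it to infinity, which has probability zero by the maximal inequality. Fatou's lemma now gives the claim. ∎

*Proof of Theorem 1.5.* We may assume $1\le m\le d^2$. Put $V_t=W_t/\|W_t\|_F$, with $V_t=0$ if $W_t=0$. The output has the form
$$U(x)=U_0+\sum_tx_tA_tV_t,\qquad x\in[-M,M]^m .$$
Take a grid of mesh $\alpha/(3md^{3/2})$ in this cube. It has $\exp(O(m\log(dM)))$ points. When all $\|A_t\|\le3\sqrt d$, the output $U$ is within Frobenius distance $\alpha/d$ of $U'=U(x)$ for some grid point $x$.

Fix a grid point and a block $S$ of size $k$ from Section 3.1. Each $V_t$ is determined before $A_t$ is drawn. By Lemma 5.1, $\varphi$ evaluated along the partial sums defining $U(x)_S$ is a supermartingale, with $p\ge d/5$. Hence, for every $\Gamma>0$,
$$\Pr\big[\det(U(x)_S^\top U(x)_S)\le\alpha^{2k}e^{-\Gamma}\big]\le e^{-d\Gamma/5}.$$
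Take $\Gamma=C(1+m\log(dM)/d)$. With probability at least $1-e^{-d}$, this event occurs for no grid point and no block.

If $\|U\|^2\ge1+\alpha^2\sqrt d$, then $\mathcal E(U)\ge\alpha^4d$ and we are done. Otherwise $\|U'\|\le\alpha d^{11}$, so
$$\sum_{j>r}\log\big(\sigma_j(U'_S)^2/\alpha^2\big)\ge-\Gamma-22r\ell .$$
The inequality $z\ge1+\log z$ gives $\mathcal T(U'_S)^2\ge\alpha^2(k-r-\Gamma-22r\ell)$. Sum over the blocks, use $\mathcal T(U)\ge\mathcal T(U')-\alpha/d$, and apply (3.2). ∎

## 6 Conclusions

In over-parameterized matrix sensing, the initialization determines the best error of one-pass training until the sample size approaches the number of parameters. A few repeated examples allow SGD to produce a small initialization by itself.

The lower bounds concern the test error of the trained model, rather than the information in the data. They do not cover explicit weight decay or coordinatewise methods such as Adam. They also use centered measurements, so they do not apply to the quadratic networks of [1], where $A=xx^\top$. The schedule (4.1) is designed for the proof, and we have not optimized the powers of $\kappa$ or $\log d$. We do not know whether the size bound $M$ can be removed from Theorem 1.5.

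## Appendix A. Proof of Main Propositions

### A.1 Proof of Proposition 4.1

Let $X_j$ be the value of $UU^\top$ after $j$ pairs, and put
$$Y_j=X_j/b_j,\qquad w_j=\frac{\operatorname{tr}Y_j}d-1,\qquad\theta_j=\frac{b_j^2d}{b_j^2d+\nu^2},\qquad\Delta=\ell^{-4}.$$
Then $Y_0=I$ and $\sqrt\gamma=\Delta^2/\ell^3$. Stop the process when
$$\|Y_j-I\|\le\Delta,\qquad|w_j|\le\ell\Delta^2\tag{A.1}$$
first fails. We analyze a pair before this time and drop the index $j$. For large $d$ we have $d^{-1/2}\le\gamma^2$, and (1.2) gives $\sqrt{r/d}\le\Delta^2$.

**The effect of one pair.** Let $\rho=\langle A,X-X^\star\rangle$ and $g=\rho/\sqrt{b^2d+\nu^2}$. Conditionally on the past, $g$ is a centered normal variable with variance
$$v=\frac{\|bY-X^\star\|_F^2}{b^2d+\nu^2}=1+2\theta w+O(\Delta^2).$$
Here we used $\|Y\|_F^2/d=1+2w+O(\Delta^2)$ and $b\langle Y,X^\star\rangle\le2b\sqrt r\,\nu\le\sqrt{r/d}\,(b^2d+\nu^2)$.

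The first step multiplies $U$ by $I-u\bar A$, where $u=\sqrt\gamma\,g$. The residual becomes
$$\rho+\sqrt a\,b\big(-2u\langle\bar A^2,Y\rangle+u^2\langle\bar A^3,Y\rangle\big).$$
The second step therefore multiplies by $I-u'\bar A$, where
$$u'=\frac{\rho}{2\sqrt a\,db}-u\,\frac{\langle\bar A^2,Y\rangle}d+u^2\,\frac{\langle\bar A^3,Y\rangle}{2d}.$$
With overwhelming probability, $|g|\le\ell$ and items 1 and 4 of Lemma 2.1 hold. Since $b>b_*$, we obtain $u'=-(1+w)u+O(\ell\gamma^2)$. The product of the two step matrices is
$$I+N+O(\ell\gamma^2),\qquad N=wu\bar A-(1+w)u^2\bar A^2 .$$

By (2.1), $\mathbb E[g\bar A]=O(d^{-1/2})$. Wick's formula gives $\mathbb E[g^2\bar A^2]=vI+2(\mathbb E[g\bar A])^2$. Thus
$$\mathbb EN=-\gamma\big(1+(1+2\theta)w\big)I+O(\gamma\Delta^2).$$
Put $\xi=(N-\mathbb EN)/(1-\gamma)$. With overwhelming probability,
$$\|\xi\|\lesssim\sqrt\gamma\,\Delta^2\ell^2,\qquad|\langle\xi,Y\rangle|/d\lesssim\gamma\ell^2 .$$
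The second bound uses Lemma 2.1(4), and the first implies $\|\xi\|^2\lesssim\gamma\Delta^2$. Since $b_{j+1}=(1-\gamma)^2b_j$, we conclude that
$$Y_{j+1}=Y_j-2\gamma(1+2\theta_j)w_jI+\zeta_j+O(\gamma\Delta^2),\tag{A.2}$$
where $\zeta_j=\xi_jY_j+Y_j\xi_j$ is a martingale difference.

**The scale corrects itself.** Taking the normalized trace in (A.2) gives
$$w_{j+1}=\big(1-2\gamma(1+2\theta_j)\big)w_j+\operatorname{tr}(\zeta_j)/d+O(\gamma\Delta^2).$$
The contraction factors are deterministic and lie in $[0,1-2\gamma]$. Unrolling the recursion and applying Lemma 2.2 yields
$$|w_j|\lesssim\Delta^2+\ell\cdot\gamma\ell^2/\sqrt\gamma\lesssim\Delta^2 .$$

**The shape stays isotropic.** Sum (A.2), use $n\gamma\lesssim\ell$, and apply Lemma 2.2 again:
$$\|Y_j-I\|\lesssim\ell\Delta^2+\ell\sqrt{n\gamma}\,\Delta^2\ell^2\lesssim\Delta^2\ell^{7/2}=\Delta/\sqrt\ell .$$

These two estimates hold up to and including the stopping time, and they are stronger than (A.1). With overwhelming probability the process is therefore never stopped. ∎

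### A.2 Proof of Proposition 4.2

We first show that the population flow tolerates small perturbations in spectral norm. Let $P^\star$ be the projection onto the range of $X^\star$.

**Lemma A.1.** *Suppose that $X=UU^\top$ and*
$$U'(\tau)=-\big(X(\tau)-X^\star+E(\tau)\big)U(\tau),$$
*where $E$ is piecewise continuous and $\|E\|\le\epsilon\le1/(20\kappa)$. Suppose also that $b_-I\preceq X(0)\preceq bI$, with $0<b_-\le b\le1$. Then*
$$\|X(\tau)\|\le2,\qquad\lambda_{r+1}(X(\tau))\le be^{22\epsilon\tau}.$$
*If $\tau\ge\kappa\log(2/b_-)$, then $X(\tau)\succeq P/(5\kappa)$ for a rank-$r$ orthogonal projection $P$ with $\|P-P^\star\|\le0.1$.*

*Proof.* With $H=X^\star-E$, we have $X'=HX+XH^\top-2X^2$. The largest eigenvalue satisfies $\lambda_1'\le2\lambda_1(1+\epsilon-\lambda_1)$ almost everywhere, which proves the first bound.

The matrix $X$ stays invertible, and $(X^{-1})'=-X^{-1}H-H^\top X^{-1}+2I$. Every solution of $z'=Hz$ therefore satisfies
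$$z(\tau)^\top X(\tau)^{-1}z(\tau)=z(0)^\top X(0)^{-1}z(0)+2\int_0^\tau\|z(s)\|^2\,ds.\tag{A.3}$$
Write $z_1=P^\star z$ and $z_2=z-z_1$. Then
$$\|z_1\|'\ge\|z_1\|/\kappa-\epsilon\|z\|,\qquad\|z_2\|'\le\epsilon\|z\| .$$
These inequalities show that the cone $\|z_1\|\ge10\|z_2\|$ is forward invariant.

A nonzero solution with $z(\tau)\in\ker X^\star$ was never in the cone. Along it, $\|z\|\le11\|z_2\|$, and hence $\|z(\tau)\|\le e^{11\epsilon\tau}\|z(0)\|$. By (A.3), $z^\top X(\tau)^{-1}z\ge e^{-22\epsilon\tau}\|z\|^2/b$ on a subspace of dimension $d-r$. This proves the bound on $\lambda_{r+1}$.

A solution starting in the range of $X^\star$ stays in the cone, where $\|z_1\|'\ge\|z_1\|/(2\kappa)$. Thus $\|z(s)\|^2\le2e^{-(\tau-s)/\kappa}\|z(\tau)\|^2$, and (A.3) gives
$$z(\tau)^\top X(\tau)^{-1}z(\tau)\le\big(2e^{-\tau/\kappa}/b_-+4\kappa\big)\|z(\tau)\|^2\le5\kappa\|z(\tau)\|^2 .$$
Let $P$ project onto the $r$-dimensional space of these vectors $z(\tau)$. Then $\|X^{-1/2}P\|^2\le5\kappa$, which is equivalent to $P\preceq5\kappa X$. The cone condition gives $\|P-P^\star\|\le0.1$. ∎

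*Proof of Proposition 4.2.* Write $X_t=U_tU_t^\top$ and $D_t=X_t-X^\star$. Index the examples so that the step from $U_t$ uses $A_t$, and put $\rho_t=\langle A_t,D_t\rangle$. Let $\delta=1/(\kappa\ell^4)$ and $h=\lceil\delta/\eta\rceil$, so that $\eta=\delta^3/(dr\ell^6)$.

**SGD follows a perturbed flow.** Call a time $u$ *regular* if $\|X_u\|\le2$ and $\lambda_{r+1}(X_u)\le2b$. At such a time, $\|D_u\|\le2$ and $\|X_u\|_F,\|D_u\|_F\lesssim\ell\sqrt r$. Write $U_{u+j}=M_jU_u$, where $M_0=I$ and
$$M_{j+1}=M_j-\eta D_{u+j}M_j-\eta(\rho_{u+j}A_{u+j}-D_{u+j})M_j .$$
While $\|M_j-I\|\le5\delta$, we have $D_{u+j}=D_u+O(\delta)$. The last term is a martingale difference of norm $O(\eta\ell^2\sqrt{dr})$ with overwhelming probability. By Lemma 2.2, its partial sums over $2h$ steps are $O(\eta\ell^3\sqrt{hdr})=O(\delta^2)$. Therefore
$$M_j=I-j\eta D_u+O(\delta^2),\qquad j\le2h.\tag{A.4}$$
This also shows that the bound $5\delta$ is never exceeded.

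Given $h\le t\le T$, cut $[0,t]$ into intervals of lengths between $h$ and $2h$. Interpolate $U$ linearly between their endpoints, with each step taking time $\eta$. If the left endpoints are regular, (A.4) shows that this path satisfies the hypothesis of Lemma A.1 with $\epsilon=O(\delta)$. Since $\delta\eta T=O(1/\ell)$, the lemma implies that $t$ is regular.

Time $0$ is regular. By induction, with overwhelming probability all times in $[h,T]$ are regular and satisfy
$$\sum_{j>r}\lambda_j(X_t)^2\le J,\qquad J=(1+C/\ell)\,b^2d .$$
The last conclusion of Lemma A.1 also holds for every $t\ge T/2$.

**A gradient inequality.** Fix $t\ge T/2$ and drop the index. Let $\Pi$ project onto the top $r$ eigenvectors of $X$, and put $\Pi_\perp=I-\Pi$. From $X\succeq P/(5\kappa)$ we get
$$\lambda_r(X)\ge1/(5\kappa),\qquad\|\Pi_\perp P\|^2\le5\kappa\lambda_{r+1}(X)=o(1).$$
Hence $\|\Pi-P^\star\|\le\frac12$, so $\|\Pi_\perp z\|\le\|\Pi z\|$ on the range of $X^\star$. It follows that
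$$\|\Pi_\perp X^\star\Pi_\perp\|_F\le\|\Pi X^\star\Pi_\perp\|_F=\|\Pi D\Pi_\perp\|_F\le\|D\Pi\|_F .$$
Both $\Pi_\perp X\Pi_\perp$ and $\Pi_\perp X^\star\Pi_\perp$ are positive semidefinite. Thus $\|\Pi_\perp D\Pi_\perp\|_F^2\le J+\|D\Pi\|_F^2$, and $\|D\|_F^2\le3\|D\Pi\|_F^2+J$. Consequently,
$$\|DU\|_F^2\ge\lambda_r(X)\|D\Pi\|_F^2\ge\frac{\|D\|_F^2-J}{15\kappa}.\tag{A.5}$$

**Convergence.** One step changes $D$ to
$$D_+=D-\eta\rho(AX+XA)+\eta^2\rho^2AXA .$$
With overwhelming probability, $|\rho|\le\ell\|D\|_F$ and $\|A\|\le3\sqrt d$. Expanding the squared norm gives
$$\log\frac{\|D_+\|_F^2}{\|D\|_F^2}\le-\frac{4\eta\rho\langle A,DX\rangle}{\|D\|_F^2}+O(\eta^2dr\ell^4).$$
The first term on the right has conditional mean $-4\eta\|DU\|_F^2/\|D\|_F^2$, and it is $O(\eta\ell^2)$ with overwhelming probability. By Lemma 2.2, its centered partial sums are $O(\eta\ell^3\sqrt T)=O(1/\ell)$. The remainder is $O(\eta/(\kappa\ell^{14}))$ per step.

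While $\|D_t\|_F^2>(1+1/\ell)J$, inequality (A.5) shows that the mean and the remainder together are at most $-\eta/(10\kappa\ell)$. This cannot persist throughout $[T/2,T]$. If it did, $\log\|D_t\|_F^2$ would fall by $\Omega(\ell^2)$ while remaining in an interval of length $O(\ell)$.

There is therefore a last time in $[T/2,T]$ at which $\|D_t\|_F^2\le(1+1/\ell)J$. After that time, the logarithm can increase only through one step and the martingale fluctuation, for a total of $O(1/\ell)$. Thus $\|D_T\|_F^2\le(1+O(1/\ell))b^2d$. ∎
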